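# The Price of Transmitting the Model: A Cube-Root Law for Continual Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization-based continual learning (CL) fits each new task close to the model learned from earlier tasks. Guo, Li and Xue (2026) showed that this recursion accumulates shrinkage under an $\ell_1$ penalty, and repaired it by transmitting a separate carrier of the historical score. We show that no choice of penalty can replace this repair. For $s$-sparse regression in dimension $p$, with well-conditioned batches and the usual curvature anchor, every sequence of penalties loses a factor $(p/s)^{1/3}$ against the full-history rate, up to logarithms. The penalties may be nonconvex, nonseparable and tailored to the design. The reason is that an accurate model is too weak a signal to carry much evidence through the noise of the next batch. For orthogonal designs, a rotating hard-threshold penalty attains the bound, and we determine the minimax risk, up to logarithms, jointly in the horizon, anchor strength and model size. For SCAD, MCP and all other folded-concave penalties, the loss recurs however long the stream. Convex penalties lose at least $(p/s)^{1/2}$.

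## 1 Introduction

A continual learner must use what earlier tasks taught it without revisiting their data. Regularization-based methods do so by anchoring each fit at the previous model through a quadratic term (Kirkpatrick et al., 2017). One vector then serves both as the predictor and as the only record of past responses.

For dense linear regression these two roles are compatible. Zhao et al. (2024) showed that matrix-weighted $\ell_2$ anchors attain the order of the offline oracle. Li, Wu and Braverman (2025) quantified the cost of restricting the anchor's rank.

Sparse regression behaves differently. Guo, Li and Xue (2026) proved that *direct-center transmission*, which anchors at the previous $\ell_1$-penalized estimate, accumulates penalty subgradients. Under the usual Lasso schedule it can erase the entire support. Their score-preserving continual Lasso (SP-CL) transmits a separate score carrier and reproduces the pooled Lasso.

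Related distinctions appear elsewhere. In online learning, some methods threshold their own iterate (Langford et al., 2009; Duchi and Singer, 2009), while others keep a separate gradient sum (Xiao, 2010; Agarwal et al., 2012; Steinhardt et al., 2014). Karpel et al. (2026) analyze continual classification with sparse convex regularizers that depend on the previous iterate, and prove an error floor for the homogeneous ones.

**Table 1.** Worst-case excess risk in units of $\sigma^2/N_t$, where $N_t$ is the cumulative sample size, maximized over a long stream. Designs are orthogonal, the anchor is the historical curvature, and logarithms are omitted.

| Result | Penalty | Transmitted center | Risk |
|---|---|---|---|
| Zhao et al. (2024) | quadratic | the model | $p$ |
| Guo et al. (2026), direct center | $\ell_1$, usual schedule | the model | inconsistent |
| Guo et al. (2026), SP-CL | $\ell_1$ | separate carrier | $s$ |
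| Theorem 4 | any convex | the model | at least $s^{1/2}p^{1/2}$ |
| **Theorems 1 and 2** | **best of all penalties** | the model | $s^{2/3}p^{1/3}$ |

The failure of one penalty leaves two matters open.

*First, the penalty may be at fault.* SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) were designed to remove shrinkage bias, and hard thresholding does not shrink the coordinates it keeps. Accumulation of $\ell_1$ subgradients says nothing about them.

*Second, known memory lower bounds do not apply directly.* Those of Shamir (2014), Steinhardt and Duchi (2015) and Braverman et al. (2016) assume a budget on bits or information. A center consists of $p$ exact real numbers, which is enough to hold the entire score.

This leads to the following question.

> *With complete freedom in the penalty, how accurate can a model be if it must also serve as the memory?*

We give three sets of results.

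- **A lower bound for every penalty.** The excess risk of the center bounds the information that it passes to the next center. Combined with the distributed data-processing method of Braverman et al. (2016), this forces a loss of $(p/s)^{1/3}$.
- **A matching learner.** Rotating hard thresholding attains the bound for orthogonal designs, for every horizon, anchor strength and admissible model size.
- **Stronger limits for standard penalties.** Folded-concave penalties never outgrow the loss. Convex penalties pay a larger one, including on independent batches with $p$ larger than the batch size.

## 2 Problem Setup and Evaluation

**Data.** Task $t=1,\dots,T$ provides
$$Y_t=X_t\beta^\star+\varepsilon_t,\qquad X_t\in\mathbb R^{n\times p},\qquad \|\beta^\star\|_0\le s,$$
with independent noise $\varepsilon_t\sim N(0,\sigma^2I_n)$. We condition on the designs and write $\Gamma_t=X_t^{\mathsf T}X_t$, $H_t=\sum_{j\le t}\Gamma_j$ and $N_t=nt$. The design is *orthogonal* if $\Gamma_t=nI_p$ for all $t$. A shared coefficient belongs to every related-task class of Guo et al. (2026), so our lower bounds also hold when task shift is allowed.

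**Learners.** Starting from $\widehat w_0=0$, a *direct-center learner* computes
$$\widehat w_t\in\arg\min_w\Big\{\tfrac12\|Y_t-X_tw\|_2^2+\tfrac12\|w-\widehat w_{t-1}\|_{A_t}^2+P_t(w)\Big\},\tag{1}$$
where $\|x\|_A^2=x^{\mathsf T}Ax$. The penalty $P_t:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is any function for which minimizers exist. Both $A_t$ and $P_t$ may depend on $s$, $\sigma$, $T$ and all designs, but not on the responses.

The learner has *anchor strength* $\Lambda\ge1$ if $0\preceq A_t\preceq\Lambda H_{t-1}$ for all $t$. The case $\Lambda=1$ contains the curvature anchor $A_t=H_{t-1}$ of Guo et al. (2026) and all its discounted versions. The learner has *size* $k\in[1,p]$ if $\mathbb E\|\widehat w_t\|_0\le k$ for all $t\le T$ and all $s$-sparse $\beta^\star$. Size $p$ is no restriction.

Up to an additive constant, the objective in (1) depends on the responses only through $v_t=A_t\widehat w_{t-1}+X_t^{\mathsf T}Y_t$. We break ties measurably as a function of $v_t$, so that
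$$\widehat w_t=\Psi_t(v_t).\tag{2}$$
The results of Section 3 hold for **all** measurable maps $\Psi_t$. They therefore also cover pruning rules and penalty levels selected from $v_t$.

**Evaluation.** For an estimator $\widehat b$, let
$$\mathcal E_t(\widehat b)=\sup_{\|\beta^\star\|_0\le s}\sigma^{-2}\,\mathbb E\|\widehat b-\beta^\star\|_{H_t}^2,\qquad \mathcal E_t=\mathcal E_t(\widehat w_t).$$
Then $\sigma^2\mathcal E_t/N_t$ is the worst-case excess Overall risk on the observed designs. For orthogonal designs, this normalized risk is $O(s\log(ep))$ for SP-CL, $O(ts\log(ep))$ for the current-only Lasso, and $p$ for pooled least squares.

If some $s$ columns are linearly independent, the minimax risk of an $s$-dimensional Gaussian mean gives
$$\mathcal E_t(\widehat b)\ge s\quad\text{for every estimator }\widehat b.\tag{3}$$
Throughout, $L=\log(ep\Lambda T)$. Constants in $\lesssim$ and $\gtrsim$ depend only on the constants in the hypotheses.

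## 3 Limits of Direct-Center Transmission

### 3.1 From accumulated shrinkage to a noisy channel

**Condition 1 (Comparable batches).** There are $\kappa\ge1$ and a set $Q$ of $q\ge s$ coordinates such that, for every $t\le T$,
$$H_{t-1}\preceq\kappa(t-1)\Gamma_t,\qquad \kappa^{-1}nI_q\preceq X_{t,Q}^{\mathsf T}X_{t,Q}\preceq\kappa nI_q.$$

Orthogonal designs satisfy this with $q=p$. For sub-Gaussian rows with well-conditioned covariance, standard singular-value bounds (Vershynin, 2018) give two further cases with high probability:

- Independent batches with $n\gtrsim p+\log T$, where $q=p$.
- One design with $p>n\gtrsim s$ reused across tasks, where $q\asymp n$.

To see why accuracy limits memory, take $A_t=H_{t-1}$. Then
$$v_{t+1}=H_{t+1}\beta^\star+H_t(\widehat w_t-\beta^\star)+X_{t+1}^{\mathsf T}\varepsilon_{t+1}.$$
For a fixed $\beta^\star$, past observations enter only through the middle term, which is the estimation error. The last term adds Gaussian noise to it. The center thus crosses a Gaussian channel whose input power is of order $t\mathcal E_t$.

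**Proposition 1 (Risk limits transmitted information).** Assume Condition 1, and let a learner of the form (2) have anchor strength $\Lambda$ and size $k$. Put
$$\mathcal I_t=\min\big\{\Lambda^2t\,\mathcal E_t,\ k\log(ep\Lambda t\,\mathcal E_t)\big\}.$$
For $T\ge2$, every estimator $\widehat b$ computed from $(\widehat w_{T-1},Y_T)$ satisfies
$$\mathcal E_T(\widehat b)\gtrsim sT\min\Big\{\frac1{\log(eT)},\ \frac{q}{\sum_{t<T}\mathcal I_t}\Big\}.$$

The estimator $\widehat b$ may be $\widehat w_T$ itself or any current-task correction of it. Appendix A contains the proofs for this section.

### 3.2 A lower bound for every penalty

Taking $\widehat b=\widehat w_T$ puts the learner's risk on both sides of Proposition 1.

**Theorem 1 (Cube-root lower bound).** Under Condition 1, every learner of the form (2) with anchor strength $\Lambda$ and size $k$ satisfies
$$\max_{t\le T}\mathcal E_t\ \gtrsim\ \frac sL\,\min\Big\{T,\ \frac qk+\Big(\frac{q}{s\Lambda^2}\Big)^{1/3}\Big\}.$$
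In particular, if $A_t\preceq H_{t-1}$, $q=p$ and $T\ge(p/s)^{1/3}$, then every sequence of penalties has
$$\max_{t\le T}\mathcal E_t\gtrsim\frac{s^{2/3}p^{1/3}}{\log(ep)}.$$

The term $q/k$ is a real-valued counterpart of the known bounds for learners with few bits. The cube-root term assumes no resource constraint. It arises because the center is required to predict well.

### 3.3 Consequences for transfer

**Corollary 1 (Forward transfer and carrier size).** In the setting of Proposition 1:

(a) If $\Lambda=1$, $T\le(q/s)^{1/3}$ and $\mathcal E_t\lesssim ts\log(ep)$ for $t<T$, then $\mathcal E_T(\widehat b)\gtrsim Ts/\log(ep)$.

(b) If $\mathcal E_t\le(epT)^{C}$ for $t<T$, then $\mathcal E_T(\widehat b)\gtrsim(s/L)\min\{T,q/k\}$.

Part (a) concerns centers that are never worse in rate than the current-only Lasso. During the first $(q/s)^{1/3}$ tasks, they improve on it by at most logarithmic factors, whatever correction follows.

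Part (b) allows the center to be a pure carrier that is never deployed. When $q=p$ and $T\gg L^2$, recovering the pooled rate from it requires $k\gtrsim p/L^2$. The density of the SP-CL carrier is therefore necessary, up to logarithms.

## 4 Rotating Hard Thresholding

We now match Theorem 1 for orthogonal designs. The learner exempts one group of coordinates at a time from an $\ell_0$ penalty. Cyclically regrowing and pruning groups of weights is a known sparse-training technique (Ma et al., 2022). Here its schedule is derived from the statistical trade-off.

**Schedule.** Set
$$m=\Big\lceil\frac{4p}k+\Big(\frac p{s\Lambda^2}\Big)^{1/3}\Big\rceil,\qquad \ell=1+\lfloor\log_2\Lambda\rfloor,\qquad\lambda=4\sqrt L.$$
Partition the coordinates into groups $0,\dots,m-1$, each of size at most $\lceil p/m\rceil$. Partition the tasks into consecutive *windows* $r=0,1,\dots$. Window $r$ consists of $\ell$ *stages* of $K_r=2^{\lfloor r/m\rfloor}$ tasks each.

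A task $t$ in stage $i\in\{1,\dots,\ell\}$ of window $r$ has weight $\omega_t=2^{i-\ell}$. Write $\Omega_t=\sum_{j\le t}\omega_j$. The thresholds are
$$\tau_{tj}=\lambda\,\omega_t\sqrt{K_r},$$
with one exception. If $r\ge m$, the coordinates of group $r\bmod m$ are *exempt*, meaning $\tau_{tj}=0$, on all but the last task of stage 1.

**Algorithm 1 (Rotating hard thresholding).** Start from $c_0=0$. At task $t$:

1. Compute $y_t=X_t^{\mathsf T}Y_t/(\sigma\sqrt n)$ and $x=c_{t-1}+\omega_ty_t$.
2. Set $c_{tj}=x_j\mathbf 1\{|x_j|>\tau_{tj}\}$ for every $j$.
3. Output $\widehat w_t=\sigma c_t/(\sqrt n\,\Omega_t)$.

Completing the square shows that this is the recursion (1) with
$$A_t=\frac{n\,\Omega_{t-1}}{\omega_t}I_p\preceq\Lambda H_{t-1},\qquad P_t(w)=\frac{\sigma^2}{2\omega_t\Omega_t}\sum_j\tau_{tj}^2\,\mathbf 1\{w_j\ne0\}.$$
For $\Lambda=1$, all weights equal one and $A_t=H_{t-1}$.

**Theorem 2 (Matching upper bound).** For an orthogonal design, $\Lambda\ge1$ and $4s\le k\le p$, Algorithm 1 has anchor strength $\Lambda$ and size $k$, and
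$$\mathcal E_t\lesssim sL\min\{t,\ \ell m\}\qquad\text{for every }t\le T.$$

Appendix B contains the proof. Together with Theorem 1, it determines the minimax risk.

**Corollary 2 (Minimax risk of direct-center transmission).** In the setting of Theorem 2, let $\mathcal E^\star$ be the infimum of $\max_{t\le T}\mathcal E_t$ over all learners (1) with anchor strength $\Lambda$ and size $k$. Then
$$\frac{\Phi}{L}\lesssim\mathcal E^\star\lesssim L^2\,\Phi,\qquad \Phi=s\min\Big\{T,\ \frac pk+\Big(\frac p{s\Lambda^2}\Big)^{1/3}\Big\}.$$

**Rate interpretation.** Take $\Lambda=1$ and ignore logarithms. Each inactive coordinate is examined on a fraction $1/m$ of the stream, so late detection of signals costs $sm$. The $p/m$ exempt coordinates each hold a fraction $1/m$ of the stream's noise, which costs $p/m^2$. The two costs balance at $m=(p/s)^{1/3}$.

The other parameters show what else can change the rate. If the model must have size $k\asymp s$, then $\Phi\asymp\min\{sT,p\}$. No penalty then improves polynomially on the better of current-only Lasso and dense least squares.

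Recovering the pooled rate requires both $k\approx p$ and an anchor about $\sqrt{p/s}$ times stronger than the historical curvature. In that regime Algorithm 1 keeps a scaled-down copy of a recent score in its inactive coordinates.

## 5 Standard Penalties over Long Streams

In this section $A_t=H_{t-1}$. Theorem 1 locates the loss within the first $(p/s)^{1/3}$ tasks. For the usual nonconvex penalties, it also occurs at every later time scale.

Call $P_t$ *folded concave* if $P_t(w)=\sum_j\rho_{tj}(|w_j|)$, where each $\rho_{tj}:[0,\infty)\to[0,\infty)$ is concave and nondecreasing with $\rho_{tj}(0)=0$. A jump at zero is allowed. This class includes $\ell_1$, SCAD, MCP, concave bridge and $\ell_0$ penalties, tuned separately for each task and coordinate.

**Theorem 3 (The loss persists for folded-concave penalties).** Let the design be orthogonal, let every $P_t$ be folded concave, and put $m=\lfloor(p/s)^{1/3}\rfloor$. For every integer $K\ge1$,
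$$\max_{1\le i\le m}\mathcal E_{iK}\ \ge\ \frac{sm}{1024\log(8m)}.$$
In particular, on an infinite stream, $\limsup_{t\to\infty}\mathcal E_t\gtrsim s^{2/3}p^{1/3}/\log(ep/s)$.

Appendix C contains the proof. Algorithm 1 with $\Lambda=1$ belongs to this class.

For convex penalties the loss is larger, and the batches need not be comparable.

**Condition 2 (High-dimensional design).** For all $t\le T$ and all $s$-sparse $x$, we have $\kappa^{-1}n\|x\|_2^2\le\|X_tx\|_2^2\le\kappa n\|x\|_2^2$. Moreover, $\|H_T\|_{\rm op}\le\kappa(N_T+p)$.

Independent sub-Gaussian batches with well-conditioned covariance satisfy this with high probability once $n\gtrsim s\log(ep)+\log T$.

**Theorem 4 (Convex penalties).** Under Condition 2, every sequence of convex penalties, separable or not, has
$$\max_{t\le T}\mathcal E_t\gtrsim\min\Big\{sT,\ \sqrt{s\min(N_T,p)}\Big\}.$$

Appendix D contains the proof. Nonconvexity is therefore essential to Theorem 2. When $N_T<p$, the bound corresponds to an excess risk of order $\sigma^2\min\{s/n,\sqrt{s/N_T}\}$, instead of $\sigma^2s\log p/N_T$.

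## 6 Conclusion

Accumulated $\ell_1$ shrinkage is one instance of a conflict between predicting well and retaining evidence. With the curvature anchor, the best penalty reduces the price to a factor $(p/s)^{1/3}$, up to logarithms, and no penalty removes it. This gives a necessity result behind the separation of estimation and transmission in SP-CL.

The results have three limits. Theorems 2 and 3 are proved for orthogonal designs. For independent batches with $n<p$, our lower bound covers only convex penalties. Finally, penalties that depend on the previous center, such as reweighted $\ell_1$ or Bregman corrections, fall outside (2), as does cross-validation on the current responses.

## Appendix A. Proofs for Section 3

In all appendices we rescale so that $\sigma=1$. Unmarked norms are Euclidean. We use two standard facts.

- **Gaussian channel** (Cover and Thomas, 2006). Let $V$ lie in an affine subspace of dimension at most $d$, and let $G$ be an independent standard Gaussian vector. Then
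$$I(V;V+G)\le\tfrac d2\log\big(1+\mathbb E\|V\|^2/d\big)\le\tfrac12\mathbb E\|V\|^2.$$
- **Transportation** (Talagrand, 1996). If $f$ is $b$-Lipschitz and $\gamma=N(0,1)$, then every law $\nu$ satisfies
$$(\mathbb E_\nu f-\mathbb E_\gamma f)^2\le2b^2\,\mathrm{KL}(\nu\|\gamma).$$

Steps 1 and 2 below turn the learner into a communication protocol whose information cost is bounded by its risk. Lemma 1 and Steps 3 and 4 are a self-contained version of the distributed data-processing argument of Braverman et al. (2016), which builds on Jayram (2009).

### A.1 A sequential testing lemma

**Lemma 1.** Let $\mathbb P,\mathbb P'$ be laws of $(M_0,\dots,M_T)$ with $d\mathbb P'/d\mathbb P=\prod_{t=1}^T\mathcal L_t$. Suppose $\mathcal L_t\ge0$ is a function of $M_{\le t}$ and $\mathbb E[\mathcal L_t\mid M_{<t}]=1$ under $\mathbb P$. Put $D=\sum_t\mathbb E(\sqrt{\mathcal L_t}-1)^2$. Then
$$\int\min(d\mathbb P,d\mathbb P')\ge e^{-1}\big(1-6D-4\sqrt D\big).$$

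*Proof.* Let $W_t=\sqrt{\mathcal L_t}-1$. Then $\mathbb E[W_t\mid M_{<t}]=-\frac12\mathbb E[W_t^2\mid M_{<t}]$. Splitting $\sum_tW_t$ into a martingale and its compensator gives $\mathbb E|\sum_tW_t|\le\sqrt D+D/2$.

By Markov's inequality, both $\sum_tW_t^2\le\frac14$ and $\sum_tW_t\ge-\frac14$ hold with probability at least $1-6D-4\sqrt D$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we have $\prod_t\mathcal L_t\ge e^{-1}$ on that event. ∎

### A.2 Proof of Proposition 1

**Step 1 (Splitting the noise).** Restrict $\beta^\star$ to be supported on $Q$. Put $\theta=\sqrt{2\kappa n}\,\beta^\star_Q$ and $Z_t=X_{t,Q}/\sqrt{2\kappa n}$. Then $C_t=I_n-Z_tZ_t^{\mathsf T}\succeq I_n/2$, so we may generate the responses as
$$Y_t=Z_ty_t+\zeta_t,\qquad y_t=\theta+\xi_t,$$
with all $\xi_t\sim N(0,I_q)$ and $\zeta_t\sim N(0,C_t)$ independent.

Let $B_t=X_t\Gamma_t^+A_t$. Because $A_{t+1}\preceq\Lambda H_t\preceq\kappa\Lambda t\,\Gamma_{t+1}$, the range of $A_{t+1}$ lies in that of $\Gamma_{t+1}$. Hence $X_{t+1}^{\mathsf T}B_{t+1}=A_{t+1}$, and
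$$B_{t+1}^{\mathsf T}B_{t+1}=A_{t+1}\Gamma_{t+1}^+A_{t+1}\preceq\kappa\Lambda t\,A_{t+1}\preceq\kappa\Lambda^2t\,H_t.\tag{4}$$

Define messages by $M_0=\zeta_1$ and
$$M_t=B_{t+1}\widehat w_t+\zeta_{t+1}\quad(1\le t\le T-2),\qquad M_{T-1}=y_{T-1},\qquad M_T=(y_T,\zeta_T).$$
For $t\le T-1$ we have
$$\widehat w_t=\Psi_t\big(X_t^{\mathsf T}(M_{t-1}+Z_ty_t)\big).$$
Thus $\widehat b$ is a function of the messages. Moreover, $y_t$ is independent of $M_{<t}$, and the law of $M_t$ given $(M_{<t},y_t)$ does not involve $\theta$. Write $\mathbb P_\theta$ for the law of the messages.

**Step 2 (Information in one message).** Fix an $s$-sparse $\theta$ and $t\le T-2$. Put $V=C_{t+1}^{-1/2}B_{t+1}(\widehat w_t-\beta^\star)$. By (4), $\mathbb E\|V\|^2\le2\kappa\Lambda^2t\,\mathcal E_t$.

Up to a fixed invertible affine map, $M_t$ is $V$ plus independent standard Gaussian noise. Therefore
$$I(\xi_t;M_{\le t})=I(\xi_t;M_t\mid M_{<t})\le I(V;M_t)\le\kappa\Lambda^2t\,\mathcal E_t.$$

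For the size bound, let $\widehat S$ be the support of $\widehat w_t$. Subadditivity and concavity of entropy give $H(\widehat S)\le k\log(ep/k)$. Given $\widehat S$, the vector $V$ lies in an affine subspace of dimension at most $|\widehat S|$. The function $(d,x)\mapsto d\log(1+x/d)$ is jointly concave and nondecreasing in each argument, so
$$I(V;M_t)\le H(\widehat S)+I(V;M_t\mid\widehat S)\le k\log\frac{ep}k+\frac k2\log\Big(1+\frac{2\kappa\Lambda^2t\,\mathcal E_t}k\Big).$$
The coordinates of $\xi_t$ are independent, and $\mathcal E_t\ge1$ by (3). Combining the two bounds gives
$$\sum_{j\in Q}I(\xi_{tj};M_{\le t})\le I(\xi_t;M_{\le t})\lesssim\mathcal I_t.\tag{5}$$

**Step 3 (Changing one coordinate).** Let $0<a\le1$. By Step 1, $d\mathbb P_{\theta+ae_j}/d\mathbb P_\theta=\prod_t\mathcal L_t$, where
$$\mathcal L_t=\mathbb E_\theta\big[e^{a\xi_{tj}-a^2/2}\mid M_{\le t}\big].$$
Write $e^{az-a^2/2}=f(z)+g(z)$ with $f(z)=e^{a\min(z,1/a)-a^2/2}$. Then $f$ is $ea$-Lipschitz, $g\ge0$, and
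$$\mathbb E\,g(\xi_{tj})\le\mathbb P\{N(a,1)>1/a\}\le e^{1-1/(2a^2)}.$$

Decompose $\mathcal L_t-1=U_f+U_g$, where $U_f=\mathbb E[f(\xi_{tj})\mid M_{\le t}]-\mathbb Ef(\xi_{tj})$ and $U_g$ is defined in the same way. Considering which of $|U_f|$ and $|U_g|$ is larger gives
$$(\sqrt{\mathcal L_t}-1)^2\le\min\{(\mathcal L_t-1)^2,\ |\mathcal L_t-1|\}\le4U_f^2+2|U_g|.$$
The transportation inequality gives $\mathbb EU_f^2\le2e^2a^2I(\xi_{tj};M_{\le t})$. Also, $\mathbb E|U_g|\le2\,\mathbb Eg(\xi_{tj})$.

Each of the last two messages contributes $2(1-e^{-a^2/8})\le a^2/4$. The quantity $D$ of Lemma 1 therefore satisfies
$$D(\theta,j)\le8e^2a^2\sum_{t\le T-2}I_\theta(\xi_{tj};M_{\le t})+4Te^{1-1/(2a^2)}+\frac{a^2}2.\tag{6}$$

**Step 4 (Averaging over a sparse prior).** Choose $s$ disjoint subsets $G\subset Q$, each of size $\lfloor q/s\rfloor\ge q/(2s)$. Independently on each $G$, let $\theta_G=0$ with probability $1/2$. Otherwise let $\theta_G=ae_j$ for a uniform $j\in G$. All remaining coordinates are zero.

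Let $\overline D$ be the average of $D(\theta,j)$ over a uniform $G$, a uniform $j\in G$, and the prior conditioned on $\theta_G=0$. The conditioning costs a factor of at most two. Thus (5) and (6) give
$$\overline D\lesssim\frac{a^2}q\sum_{t<T}\mathcal I_t+Te^{-1/(2a^2)}+a^2.$$
Take
$$a^2=c\min\Big\{\frac1{\log(eT)},\ \frac q{\sum_{t<T}\mathcal I_t}\Big\},$$
with $c=c(\kappa)$ small enough that $\overline D\le1/100$. The bound in Lemma 1 is convex in $D$. By Jensen's inequality, the corresponding average of $\int\min(d\mathbb P_\theta,d\mathbb P_{\theta+ae_j})$ is at least $1/6$.

For every $x$, we have $\|x\|^2+\|x-ae_j\|^2\ge a^2/2$. Summing over the subsets $G$, every function $\widehat\theta$ of the messages has Bayes risk at least $sa^2/24$.

Finally, let $\widetilde b$ be the $H_T$-orthogonal projection of $\widehat b$ onto vectors supported on $Q$, and put $\widehat\theta=\sqrt{2\kappa n}\,\widetilde b_Q$. Then
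$$\|\widehat b-\beta^\star\|_{H_T}^2\ge\|\widetilde b-\beta^\star\|_{H_T}^2\ge\frac{T}{2\kappa^2}\|\widehat\theta-\theta\|^2.$$
Hence $\mathcal E_T(\widehat b)\gtrsim sTa^2$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Let $R=\max_{t\le T}\mathcal E_t$. By (3), $R\ge s$. We may therefore assume $T\ge2$ and $R\le sT$, since otherwise the claim is immediate. Then $\mathcal I_t\le2kL$, and Proposition 1 gives
$$R\gtrsim(s/L)\min\{T,\ q/k\}.$$

Next put $x=q/(s\Lambda^2)$ and $T'=\min\{T,\lfloor x^{1/3}\rfloor\}$. If $T'\ge2$ and $R\le sT'$, then $\sum_{t<T'}\mathcal I_t\le\Lambda^2sT'^3\le q$. Proposition 1 at time $T'$ then gives $R\gtrsim sT'/L$. In the remaining cases, $R\ge\frac s2\min\{T,x^{1/3}\}$ directly. Thus
$$R\gtrsim(s/L)\min\{T,\ x^{1/3}\}.$$
Adding the two displayed bounds proves the first claim of Theorem 1. The second follows by applying it with $\Lambda=1$ and horizon $\lceil(p/s)^{1/3}\rceil$.

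For Corollary 1, the hypotheses give $\sum_{t<T}\mathcal I_t\lesssim sT^3\log(ep)\le q\log(ep)$ in part (a), and $\sum_{t<T}\mathcal I_t\lesssim TkL$ in part (b). Substitute these into Proposition 1. ∎

## Appendix B. Proof of Theorem 2

Put $\theta=\sqrt n\,\beta^\star$. Then $y_t=\theta+\xi_t$ with independent $\xi_t\sim N(0,I_p)$, and the normalized loss is $t\|c_t/\Omega_t-\theta\|^2$.

Window $r$ has total weight between $K_r$ and $2K_r$. For $t$ in that window,
$$t\le2\ell mK_r,\qquad\Omega_t\le4mK_r.\tag{7}$$
If also $r\ge m$, then
$$t>\ell m,\qquad\Omega_t\ge mK_r/2.\tag{8}$$

For an interval $I$ of tasks, write $\Omega_I=\sum_{i\in I}\omega_i$. Let $\mathcal G$ be the event that
$$\Big|\sum_{i\in I}\omega_i\xi_{ij}\Big|\le\lambda\Big(\sum_{i\in I}\omega_i^2\Big)^{1/2}\quad\text{for all }j\text{ and all intervals }I\subset[1,T].$$
A union bound gives $\mathbb P(\mathcal G^c)\le2pT^2e^{-8L}\le(pT)^{-6}$.

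Say that coordinate $j$ is *reset* at time $t$ if $\tau_{tj}>0$ and $|c_{t-1,j}+\omega_ty_{tj}|\le\tau_{tj}$. The value $c_{tj}$ is always the sum of $\omega_iy_{ij}$ since the last reset.

**Step 1 (Null coordinates).** Let $\theta_j=0$. On $\mathcal G$, induction shows that $j$ is reset whenever $\tau_{tj}>0$. Indeed, the value being thresholded is a sum of at most $K_r$ consecutive noise terms, each of weight $\omega_t$.

Thus only exempt null coordinates can be nonzero. There are at most $p/m+1$ of them, and each satisfies
$$\mathbb E[c_{tj}^2;\mathcal G]\le4^{1-\ell}K_r\le4K_r/\Lambda^2.$$
By (7) and (8), their total contribution to the risk is at most a constant times
$$\frac{\ell\,(p/m+1)}{m\Lambda^2}\lesssim s\ell m,$$
where we used $m^3\ge p/(s\Lambda^2)$. This contribution is zero unless $t>\ell m$.

The same observation bounds the size:
$$\mathbb E\|\widehat w_t\|_0\le s+p/m+1+p\,\mathbb P(\mathcal G^c)\le k/4+k/4+2\le k.$$

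**Step 2 (Only weak signals are reset).** We claim that on $\mathcal G$, a reset of $j$ in window $r_0$ implies
$$|\theta_j|\le8\lambda/\sqrt{K_{r_0}}.\tag{9}$$
Suppose otherwise. By symmetry, let $b=\theta_j>8\lambda/\sqrt{K_{r_0}}$.

If $r_0<2m$, then $K_{r_0}\le2$. Every increment up to that time is at least $\omega_i(b-\lambda)>2\lambda\omega_i$, which exceeds its threshold. No reset can occur.

Now let $r_0\ge2m$. Choose the window $r_1\in[r_0-m,\,r_0-1]$ in which $j$ is exempt, and put $K=K_{r_1}$. Since $K_{r_0}\le2K$, we have $b>5\lambda/\sqrt K$.

The value of the coordinate on entering window $r_1$ is nonnegative. If it is nonzero, it equals a sum over some interval $I$, and so is at least
$$b\,\Omega_I-\lambda\sqrt{\Omega_I}\ge-\frac{\lambda^2}{4b}>-\frac{\lambda\sqrt K}{20}.$$
It has also just survived a threshold of at least $\lambda\sqrt{K/2}$, because the last task of a window has weight one and no exemptions. It must therefore be positive.

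Consider the first reset from the start of window $r_1$ onward. Let $I$ run from that start to the reset. It contains all of stage 1. Weights double between stages and never exceed one, so $\max_{i\in I}\omega_i\le2\Omega_I/K$. The value being thresholded is therefore at least
$$\Omega_I\big(b-\lambda\sqrt{2/K}\big)>3\lambda\Omega_I/\sqrt K.$$
The threshold is at most $\lambda(2\Omega_I/K)\sqrt{2K}<3\lambda\Omega_I/\sqrt K$. This contradiction proves (9).

**Step 3 (Active coordinates).** Let $t$ lie in window $r$. Let $t_0\le t$ be the last reset of $j$, with $t_0=0$ if there is none. On $\mathcal G$,
$$\Big|\frac{c_{tj}}{\Omega_t}-\theta_j\Big|\le\frac{\Omega_{t_0}}{\Omega_t}|\theta_j|+\lambda\min\{1,\Omega_t^{-1/2}\}.$$
If $t_0>0$, then (7) and (9) give $\theta_j^2\le64\lambda^2$ and $\Omega_{t_0}\theta_j^2\le256m\lambda^2$. The squared error is thus at most a constant times
$$\lambda^2\min\{1,m/\Omega_t\}\le2\lambda^2/K_r.$$
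The last inequality uses (8) when $r\ge m$, and $K_r=1$ otherwise. Since $t/K_r\le\min\{t,2\ell m\}$, the active coordinates contribute $O(sL\min\{t,\ell m\})$.

**Step 4 (The exceptional event).** Thresholding moves a coordinate by at most $\tau_{ij}\le\lambda\omega_i\sqrt{2T}$. Hence, on every sample path,
$$\Big|\frac{c_{tj}}{\Omega_t}-\theta_j\Big|\le\frac1{\Omega_t}\Big|\sum_{i\le t}\omega_i\xi_{ij}\Big|+\lambda\sqrt{2T}.$$
The first term is the modulus of a centered Gaussian with variance at most one. By Cauchy–Schwarz, $\mathcal G^c$ contributes $O\big(pT^2\lambda^2\sqrt{\mathbb P(\mathcal G^c)}\big)=O(L)$. Adding the three contributions proves the theorem. ∎

## Appendix C. Proof of Theorem 3

For $m<50$ the claim follows from (3), so assume $m\ge50$. Let $T=mK$, and divide the stream into $m$ blocks of $K$ tasks. Put $R=\max_{i\le m}\mathcal E_{iK}$. Suppose, for a contradiction, that $R<sm/(1024\log(8m))$. Set
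$$a^2=\frac1{16K\log(8m)}.$$

**Step 1 (The scalar recursion).** The coordinates evolve separately. For one coordinate, $c_t=t\sqrt n\,\widehat w_{tj}$ obeys
$$c_t=\psi_t(c_{t-1}+\theta_j+\xi_t),$$
where $\theta_j=\sqrt n\beta_j^\star$ and the $\xi_t$ are independent $N(0,1)$. Here $\psi_t(u)$ minimizes $\frac12(c-u)^2+\rho(|c|)$ for a rescaled concave nondecreasing function $\rho$.

Every selection of minimizers is nondecreasing, so ties occur for only countably many $u$. The inputs have densities, and we may therefore take $\psi_t$ odd. It satisfies $0\le\psi_t(u)\le u$ for $u\ge0$. It also satisfies
$$\psi_t(u)>0,\ d\ge0\quad\Longrightarrow\quad\psi_t(u+d)\ge\psi_t(u)+d.\tag{10}$$
To see this, note that the one-sided optimality conditions force the concave function $\rho$ to be differentiable at any positive minimizer. Hence
$$u-\psi_t(u)=\rho'(\psi_t(u))\ge\rho'(\psi_t(u+d))=u+d-\psi_t(u+d).$$

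**Step 2 (A reflected chain).** For inputs $y_t$, define $z_0=0$ and $z_t=[\psi_t(z_{t-1}+y_t)]_+$. This chain is monotone in its inputs and dominates the unreflected chain with the same inputs. Write $z^0$ and $z^a$ for its versions with inputs $\xi_t$ and $a+\xi_t$.

When $\theta_j=0$, we have $|c_t|=\psi_t\big(\big||c_{t-1}|+\xi_t'\big|\big)$, where $\xi_t'=\mathrm{sgn}(c_{t-1})\xi_t$ and $\mathrm{sgn}(0)=1$. The $\xi'_t$ are again independent standard Gaussians. By induction, $|c_t|$ dominates the reflected chain driven by them. Thus
$$\mathbb E(z_t^0)^2\le\mathbb E_0c_t^2,\tag{11}$$
where $\mathbb E_0$ refers to $\beta^\star=0$.

**Step 3 (Surviving signals imply surviving noise).** Call a block *full* if $z^a>0$ throughout it. Fix $i\le m$. Let $z^{(b)}$ be the reflected chain with inputs $b+\xi_t$ on blocks $i-1$ and $i$, and inputs $\xi_t$ before them. Block 0 is empty.

Suppose block $i$ is the first full block. If $i\ge2$, then $z^a$ vanishes somewhere in block $i-1$. Since $0\le z^{(a)}\le z^a$, the two chains meet there and agree through block $i$. For $i=1$ they agree from the start.

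In either case, $z^{(a)}>0$ throughout block $i$. By (10), the gap $z^{(2a)}-z^{(a)}$ grows by at least $a$ at each task of that block. Therefore $z^{(2a)}_{iK}\ge aK$.

The inputs of $z^{(2a)}$ are those of $z^0$ shifted by a vector of norm $\mu\le2a\sqrt{2K}=1/x$, where $x=\sqrt{2\log(8m)}$. Under the shifted law, the log-likelihood ratio is $N(\mu^2/2,\mu^2)$. It exceeds $\mu^2/2+\mu x\le\log4$ with probability at most $e^{-x^2/2}=1/(8m)$. Together with (11), this gives
$$\mathbb P\{z^{(2a)}_{iK}\ge aK\}\le\frac1{8m}+4\,\mathbb P\{z^0_{iK}\ge aK\}\le\frac1{8m}+\frac{4\,\mathbb E_0c_{iK}^2}{a^2K^2}.$$

Summed over coordinates, $\mathbb E_0c_{iK}^2$ is at most $TR$. Hence at least $p/2\ge s$ coordinates satisfy $\sum_{i\le m}\mathbb E_0c_{iK}^2\le2mTR/p$. For each of them,
$$\mathbb P\{\text{some block is full}\}\le\frac18+\frac{128\,m^2R\log(8m)}p\le\frac14.$$

**Step 4 (The signal is lost).** Put $\theta_j=a$ on $s$ such coordinates. If the last block is not full, then
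$$c_T\le z_T^a\le aK+\max_{0\le u\le K}\sum_{T-u<t\le T}\xi_t.$$
By Kolmogorov's inequality, the maximum is at most $2\sqrt K$ with probability at least $3/4$. Thus, with probability at least $1/2$,
$$c_T\le aK\big(1+8\sqrt{\log(8m)}\big)\le aT/2,$$
where the last step uses $m\ge50$. It follows that
$$\mathcal E_T\ge\frac{sTa^2}8=\frac{sm}{128\log(8m)}>R,$$
a contradiction. Letting $K\to\infty$ gives the bound on the limit superior. ∎

## Appendix D. Proof of Theorem 4

Let $R=\max_{t\le T}\mathcal E_t$, which we may assume finite. By (3), $R\ge s$. Let $\mathbf X_t$ stack $X_1,\dots,X_t$, and write $f_t=\mathbf X_t\widehat w_t$.

**Step 1 (Stability).** With $A_t=H_{t-1}$, the objective in (1) is $\frac12\|z-\mathbf X_tw\|^2+P_t(w)$, where $z=(f_{t-1},Y_t)$. For two targets $z,z'$, adding the optimality inequalities for convex $P_t$ gives $\|f_t-f_t'\|^2\le\langle z-z',f_t-f_t'\rangle$. Any two runs therefore satisfy
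$$\|f_t-f_t'\|^2\le\|f_{t-1}-f_{t-1}'\|^2+\|Y_t-Y_t'\|^2.\tag{12}$$

**Step 2 (Lost separation).** Draw a uniform support $S$ of size $s$. Let $\beta$ have independent uniform entries $\pm s^{-1/2}$ on $S$, and let the noise $\varepsilon$ be independent of $\beta$. Let $f_t$ be the run with responses $X_t\beta+\varepsilon_t$, and let $f_t^0$ be the run with responses $\varepsilon_t$. Define
$$D_t=\mathbb E\|\mathbf X_t\beta\|^2-\mathbb E\|f_t-f_t^0\|^2,\qquad d_t=f_t-f_t^0-\mathbf X_t\beta.$$
We have $D_0=0$, and $D_t$ is nondecreasing by (12). Since $\mathbb E\|d_t\|^2\le4R$,
$$D_T\le-2\,\mathbb E\langle\mathbf X_T\beta,d_T\rangle\le4\sqrt{\kappa N_TR}.\tag{13}$$

**Step 3 (A coupling within one block).** Fix a block $B=(b-K,b]$ of tasks, with stacked design $Z$. Draw $S$ and a standard Gaussian noise sequence $\widetilde\varepsilon$ independently. Given $S$, draw an independent $\zeta$ and put
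$$\gamma=\frac{Z_S^{\mathsf T}\widetilde\varepsilon_B}{\sqrt{\kappa nK}}+\zeta,\qquad\zeta\sim N\Big(0,\ I_s-\frac{Z_S^{\mathsf T}Z_S}{\kappa nK}\Big),\qquad\beta_S=\frac{\mathrm{sgn}(\gamma)}{\sqrt s}.$$
Obtain $\varepsilon$ from $\widetilde\varepsilon$ by independently redrawing the projection of $\widetilde\varepsilon_B$ onto the column space of $Z_S$.

Given $S$, the vectors $\gamma$ and $\varepsilon$ are independent standard Gaussians. Hence $(\beta,\varepsilon)$ has the law of Step 2. Moreover, $\mathbb E\|\varepsilon-\widetilde\varepsilon\|^2=2s$, and
$$\mathbb E\langle Z\beta,\widetilde\varepsilon_B\rangle=\sqrt{\frac2{\pi s}}\ \mathbb E\sum_{j\in S}\frac{\|Z_j\|^2}{\sqrt{\kappa nK}}\ge c_\kappa\sqrt{snK},\qquad c_\kappa=\sqrt{\frac2{\pi\kappa^3}}.$$
Since $S$ is independent of $\widetilde\varepsilon$, we have $|\mathbb E[\beta_j\mid\widetilde\varepsilon]|\le\sqrt s/p$ for every $j$. Thus $\|\mathbb E[\beta\mid\widetilde\varepsilon]\|^2\le s/p$.

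**Step 4 (Each block loses separation).** Let $\widetilde f_b$ be the run with responses $\widetilde\varepsilon$. It agrees with $f^0$ before the block. By (12) and Step 3,
$$\mathbb E\|f_b-\widetilde f_b\|^2\le\mathbb E\|f_{b-K}-f_{b-K}^0\|^2+\mathbb E\|Z\beta\|^2+2s-2c_\kappa\sqrt{snK}.$$

Put $\delta=\widetilde f_b-f_b^0$. Then $\mathbb E\|\delta\|^2\le2s$ by (12), and
$$\|f_b-\widetilde f_b\|^2\ge\|f_b-f_b^0\|^2-2\langle\mathbf X_b\beta+d_b,\ \delta\rangle.$$
Cauchy–Schwarz gives $\mathbb E\langle d_b,\delta\rangle\le\sqrt{8sR}$. Since $\beta$ is centered and independent of $f_b^0$,
$$\mathbb E\langle\mathbf X_b\beta,\delta\rangle=\mathbb E\big\langle\mathbf X_b\,\mathbb E[\beta\mid\widetilde\varepsilon],\ \widetilde f_b\big\rangle\le\sqrt{\kappa sR(1+N_T/p)}.$$
Combining these bounds,
$$D_b-D_{b-K}\ge2\sqrt s\,\Big(c_\kappa\sqrt{nK}-\sqrt s-\sqrt{8R}-\sqrt{\kappa R(1+N_T/p)}\Big).$$
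Take $K=\lceil CR(1+N_T/p)/n\rceil$ with $C=C(\kappa)$ large. Since $R\ge s$, the right side is at least $c_\kappa\sqrt{snK}$.

**Step 5 (Summing over blocks).** If $K>T$, then $R\gtrsim\min(N_T,p)$. This suffices because $s\le\min(n,p)$.

Otherwise there are at least $T/(2K)$ disjoint blocks. Summing their increments and using (13) gives $R\gtrsim sT/K$. For $K=1$ this reads $R\gtrsim sT$. For $K\ge2$ we have $K\le2CR(1+N_T/p)/n$, and hence
$$R^2\gtrsim\frac{sN_T}{1+N_T/p}\gtrsim s\min(N_T,p).\qquad∎$$
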